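\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mart}{\operatorname{Mart}}

\title{Martingale risk measures with few scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A risk measure with a martingale transport penalty on $\R^d$ can be computed by splitting each state of the reference model into $d+1$ scenarios. We ask how much is lost if only $k\le d$ scenarios are allowed, as in the two-point formula of Kupper, Nendel, and Sgarabottolo. First, we show that, for convex payoffs, the loss is compensated by dilating the cost, and we identify the optimal dilation for every norm. In the Euclidean case it is less than $\sqrt{k/(k-1)}$. Second, for arbitrary bounded payoffs, quadratic cost, and a reference measure with a regular density, we show that the fraction of the risk premium which $k$ scenarios always recover under small uncertainty is of exact order $\frac kd\log\frac{ed}k$. For fixed $k$, it is asymptotic to $(k-1)\frac{\log d}{d}$. The proof rests on a new $L^1$-version of Carath\'eodory's theorem. Finally, we apply the results to max call options.
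\end{abstract}

\maketitle

\section{Introduction}

A worst-case evaluation of a financial position is of little use unless the adverse model can be written down and optimized. In practice, one therefore replaces each state of a reference model by a short list of scenarios. If the alternative models are free of arbitrage, these scenarios have to average to the original state. The shortest nontrivial list is then a binomial step, whereas the geometry of a market with $d$ assets suggests a list of length $d+1$.

Risk measures with transport penalties were studied in \cite{BDT,NS}, and we refer to \cite{FKN} for dynamic versions. Kupper, Nendel, and Sgarabottolo \cite{KNS} extended the static theory to weak transport costs in the sense of \cite{GRST}. Their setup includes the risk measure
\[
\rho(f)=\sup_{\kappa}\iint \Big(f(y)-c\big(\|y-x\|\big)\Big)\,\kappa(x,\d y)\,\mu(\d x),
\]
where $\mu$ is a reference measure on $\R^d$ and $\kappa$ runs through all martingale kernels. In \cite[Section 4.4]{KNS}, the martingale condition is counted as one moment constraint, and the supremum is reduced to kernels with two atoms. The resulting formula underlies the multi-asset price bounds in \cite[Section 5.2]{KNS}. However, the condition consists of $d$ scalar constraints, so that the argument leads to $d+1$ atoms. The two-point formula is only a lower bound, and it is strict for the max call option on three or more assets, see Section \ref{sec:maxcall}. It remains attractive, because it has $d+1$ parameters per state instead of roughly $d^2$, and because two atoms are optimal to leading order for smooth payoffs and vanishing uncertainty, cf.\ \cite{NS}.

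This raises the question that we address here: \emph{how much of $\rho$ is seen by kernels with at most $k$ atoms?} We denote the restricted supremum by $\rho_k$, and obtain two rather different answers.

We begin with convex payoffs. Displaying the cost as a superscript, Theorem \ref{thm:convex} states that
\[
\rho_k^{c}(f)\le\rho^{c}(f)\le\rho_k^{c(\cdot/J_k)}(f)
\]
for every reference measure, where the optimal $J_k$ is an expansion constant for balls of the dual norm. In the Euclidean case, $J_k^2=\frac{kd}{(k-1)(d+1)}$. Thus, a second run of the two-point scheme with a cheaper cost yields an upper bound, with a dilation below $\sqrt2$ in every dimension. The two-point formula is exact for all convex payoffs if and only if the norm is an $\ell^1$-norm in suitable coordinates. The geometric constants are essentially known. Expansion constants for $k=2$ go back to Gr\"unbaum \cite{Gr}, the Euclidean case of equal radii is due to Jung and Henk \cite{He}, see also \cite{BK}, and the dimension-free bound $\sqrt{k/(k-1)}$ for unequal radii was recently obtained in \cite{MS}. The new point is that they govern the risk measure exactly.

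We then turn to general payoffs, for which $k\le d$ scenarios may miss the entire risk at a given state. Our main result is that this cannot happen on average. For the cost $|y-x|^2/\tau$ and a density with Lipschitz logarithm, Theorem \ref{thm:general} gives
\[
\rho_k(f)-\mu f\ \ge\ \big(1-o(1)\big)\,\Gamma_{d,k}\,\big(\rho(f)-\mu f\big)\quad\text{as }\tau\downarrow0,
\]
uniformly over all payoffs with values in a given bounded interval. Here,
\[
\Gamma_{d,k}\asymp\frac kd\log\frac{ed}{k},\qquad\text{and}\qquad \Gamma_{d,k}\sim(k-1)\frac{\log d}{d}\quad\text{for fixed $k$ as }d\to\infty.
\]
An explicit payoff shows that neither the order nor the asymptotic constant can be improved. In particular, a fixed fraction of the premium requires a number of scenarios proportional to $d$.

Behind this lies Theorem \ref{thm:simplex}, which says that convex combinations of $k$ points close, in $L^1$, the fraction $\Gamma_{d,k}$ of the gap between a function and its concave envelope. The closest earlier result that we know is due to van Hintum, Spink, and Tiba \cite{HST}, following work of Figalli and Jerison \cite{FJ} on sumsets. They prove such inequalities for combinations with \emph{equal} weights, and we borrow their reduction to simplices. For $k=2$, the constant for equal weights is at most $(d+1)2^{-d-1}$, so that their inequalities give only exponentially small lower bounds for our problem. Approximate Carath\'eodory theorems, cf.\ \cite{ABMT,Ti}, are of a different nature, since they allow the barycenter to move, which the martingale condition forbids. We do not determine $\Gamma_{d,k}$ exactly for fixed $d$, and we treat nonconvex payoffs only for the quadratic cost.

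Section \ref{sec:setup} fixes the setup, and Section \ref{sec:convex} deals with convex payoffs. The averaged Carath\'eodory inequality is proved in Section \ref{sec:simplex} and transferred to the risk measure in Section \ref{sec:general}. Section \ref{sec:examples} contains examples.

\subsection*{Notation.} We write $|\cdot|$ for the Euclidean norm, $t^\pm$ for the positive and negative part of $t\in\R$, and $\mu f:=\int f\,\d\mu$. Universally measurable functions are integrated with respect to the completed measure. The symbol $\asymp$ denotes equality up to universal factors, and $\sim$ means that the ratio tends to one. In convex combinations $\sum_jp_jy_j$, it is understood that $p_j\ge0$ and $\sum_jp_j=1$.

\section{Martingale kernels with finitely many atoms}\label{sec:setup}

We fix $2\le k\le d$, a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and a probability measure $\mu$ on $\R^d$ with finite first moment. A \emph{cost} is a convex function $c\colon[0,\infty)\to[0,\infty)$ with $c(0)=0$ and $c(r)/r\to\infty$ as $r\to\infty$. Its conjugate $c^*(s):=\sup_{r\ge0}(rs-c(r))$ is finite, convex, nondecreasing, and unbounded on $[0,\infty)$, with $c^*(0)=0$.

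Let $\Mart$ be the set of Borel kernels $\kappa$ on $\R^d$ such that $\kappa(x)$ has mean $x$ for all $x$, and let $\Mart_k$ consist of those for which every $\kappa(x)$ is supported on at most $k$ points. For $f$ Lipschitz, or bounded and Borel measurable, we put
\[
\rho_k^c(f):=\sup_{\kappa\in\Mart_k}\iint\Big(f(y)-c\big(\|y-x\|\big)\Big)\,\kappa(x,\d y)\,\mu(\d x),
\]
and define $\rho^c(f)$ in the same way with $\Mart$ in place of $\Mart_k$. For $m\in\mathbb N$, let
\[
T_m^cf(x):=\sup\bigg\{\sum_{j=1}^mp_j\Big(f(x+y_j)-c\big(\|y_j\|\big)\Big)\colon\sum_{j=1}^mp_jy_j=0\bigg\}.
\]
The function $T_m^cf-f$ is nonnegative and bounded. By \cite[Theorem 2.1]{KNS}, the supremum over kernels may be taken pointwise under the integral. By \cite[Theorems 2.1 and 3.2]{Wi}, the supremum of an integral under $d$ moment constraints may be restricted to measures with at most $d+1$ atoms. Hence, $T_m^c=T_{d+1}^c$ for $m\ge d+1$, and
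\begin{equation}\label{eq:rep}
\rho_k^c(f)=\int T_k^cf\,\d\mu,\qquad\rho^c(f)=\int T_{d+1}^cf\,\d\mu.
\end{equation}
The formula in \cite[Section 4.4]{KNS} is the one for $\rho_2^c$. We omit the superscript $c$ when the cost is fixed.

\section{Convex payoffs}\label{sec:convex}

For polyhedral payoffs, the transform can be expressed through intersections of balls.

\begin{lemma}\label{lem:poly}
Let $f(y)=\max_{1\le i\le N}(a_i\cdot y-b_i)$ and $m\in\mathbb N$. Then,
\[
T_m^cf(0)=\max_{1\le|I|\le m}\ \min_{z\in\R^d}\ \max_{i\in I}\Big(c^*\big(\|a_i-z\|_*\big)-b_i\Big),
\]
where $I$ runs through subsets of $\{1,\dots,N\}$.
\end{lemma}

\begin{proof}
The conjugate of $\phi:=c(\|\cdot\|)$ is $\phi^*=c^*(\|\cdot\|_*)$. Let $\sum_{j\le m}p_jy_j=0$, and choose $i(j)$ attaining the maximum in $f(y_j)$. For every $z$,
\[
\sum_jp_j\big(f(y_j)-\phi(y_j)\big)=\sum_jp_j\big((a_{i(j)}-z)\cdot y_j-\phi(y_j)-b_{i(j)}\big)\le\max_j\big(\phi^*(a_{i(j)}-z)-b_{i(j)}\big),
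\]
which proves ``$\le$''. Conversely, fix $I$, and let $z$ minimize the coercive convex function $\max_{i\in I}(\phi^*(a_i-\cdot)-b_i)$. By optimality, there are weights $p_i$, supported on the indices that attain the maximum, and $y_i\in\partial\phi^*(a_i-z)$ with $\sum_ip_iy_i=0$. Since $\phi^*(a_i-z)=(a_i-z)\cdot y_i-\phi(y_i)$, the minimal value equals $\sum_ip_i(a_i\cdot y_i-b_i-\phi(y_i))\le T_m^cf(0)$.
\end{proof}

Let $B_*(a,r)$ denote the closed balls of the dual norm. We define $J_k$ as the least $J>0$ with the following property: if any $k$ or fewer of finitely many balls $B_*(a_i,r_i)$ have a common point, then all the balls $B_*(a_i,Jr_i)$ have a common point. Considering the center of a smallest ball, one sees that $J_k\le2$, and clearly $J_k\ge1$.

\begin{theorem}\label{thm:convex}
For every cost $c$ and every convex Lipschitz function $f$,
\begin{equation}\label{eq:sandwich}
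\rho_k^c(f)\le\rho^c(f)\le\rho_k^{c(\cdot/J_k)}(f).
\end{equation}
For every cost with $c'(0)=0$ and $\mu=\delta_0$, the constant $J_k$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
Note that the conjugate of $c(\cdot/J)$ is $c^*(J\,\cdot)$. By \eqref{eq:rep} and a translation, it suffices to show that $T_{d+1}^cf(0)\le T_k^{c(\cdot/J_k)}f(0)$. Given $d+1$ scenarios, we may replace $f$ by the maximum of supporting affine functions at these points. This preserves the value of the scenarios and does not increase the right-hand side. Thus, let $f$ be as in Lemma \ref{lem:poly}, and put $v:=T_k^{c(\cdot/J_k)}f(0)$. Since $v\ge f(0)\ge-b_i$, we can define
\[
r_i:=\max\{r\ge0\colon c^*(r)\le v+b_i\}.
\]
By Lemma \ref{lem:poly}, any $k$ or fewer of the balls $B_*(a_i,r_i/J_k)$ intersect. Hence, there is $z$ with $\|a_i-z\|_*\le r_i$ for all $i$, and Lemma \ref{lem:poly} yields $T_{d+1}^cf(0)\le v$.

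Now, let $c'(0)=0$, so that $c^*$ is strictly increasing, and suppose that \eqref{eq:sandwich} holds for $\mu=\delta_0$ with some $J$ in place of $J_k$. Assume that any $k$ or fewer of the balls $B_*(a_i,r_i)$, $1\le i\le N$, intersect, and let $f(y):=\max_i(a_i\cdot y-c^*(Jr_i))$. By Lemma \ref{lem:poly}, $T_k^{c(\cdot/J)}f(0)\le0$, and therefore $T_N^cf(0)\le0$. Again by Lemma \ref{lem:poly}, some $z$ satisfies $c^*(\|a_i-z\|_*)\le c^*(Jr_i)$ for all $i$. Thus, $J\ge J_k$.
\end{proof}

By Nachbin's theorem \cite{Na}, pairwise intersecting balls of a finite-dimensional normed space always have a common point if and only if the unit ball is a parallelotope. Hence, for costs with $c'(0)=0$, the identity $\rho^c_2=\rho^c$ holds for all convex Lipschitz payoffs and all $\mu$ precisely when $\|\cdot\|$ is an $\ell^1$-norm in some linear coordinates. The Euclidean constant reduces to Henk's inequality \cite{He}, whose short proof we include.

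\begin{proposition}\label{prop:euclid}
For the Euclidean norm, $J_k=\sqrt{\frac{kd}{(k-1)(d+1)}}$.
\end{proposition}

\begin{proof}
Denote the right-hand side by $J$. Any $k$ vertices of a regular simplex with circumradius $1$ have circumradius $1/J$, so that $J_k\ge J$.

For the converse, consider $j\ge3$ points with circumradius $R$. Their circumcenter is a convex combination of those at distance $R$ from it. Delete a point of smallest weight $p\le1/j$. The remaining weights, renormalized, have variance $R^2(1-p^2/(1-p)^2)$. Hence, the remaining points have squared circumradius at least $R^2j(j-2)/(j-1)^2$. By iteration, every set of at most $d+1$ points with circumradius $1$ contains at most $k$ points with circumradius at least $1/J$.

Now, let any $k$ or fewer of the balls $B(a_i,r_i)$ intersect. By approximation, we may assume that $r_i>0$. Let $\lambda:=\min_z\max_i|a_i-z|/r_i$, and assume that the minimum is attained at $z=0$ and that $\lambda>1$. By optimality, $0$ lies in the convex hull of at most $d+1$ unit vectors of the form $u_i=a_i/(\lambda r_i)$, which therefore have circumradius $1$. Take at most $k$ of them and a common point $y\ne0$ of the corresponding balls. Then,
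\[
2\lambda r_i\,y\cdot u_i\ge|y|^2+(\lambda^2-1)r_i^2\ge2r_i|y|\sqrt{\lambda^2-1}.
\]
With $s:=\sqrt{1-\lambda^{-2}}$, this gives $|u_i-sy/|y||^2\le1-s^2=\lambda^{-2}$. Thus, $1/J\le1/\lambda$.
\end{proof}

If the penalty is replaced by a budget, the comparison becomes multiplicative. For $p>1$ and $s>0$, let $\Pi_k(s)$ be the supremum of $(\mu\kappa)f-\mu f$ over all $\kappa\in\Mart_k$ with $\iint\|y-x\|^p\,\kappa(x,\d y)\,\mu(\d x)\le s$, and define $\Pi(s)$ likewise with $\Mart$.

\begin{corollary}
If $\mu$ is atomless and $f$ is convex and Lipschitz, then $\Pi_k(s)\ge J_k^{-p}\,\Pi(s)$.
\end{corollary}

\begin{proof}
Pasting two kernels along a Borel set preserves $\Mart_k$. By Lyapunov's convexity theorem, the finite nondecreasing function $\Pi_k$ is therefore concave. With $c(r):=r^p$, it follows that $\Pi_k(s)=\inf_{\lambda>0}(\lambda s+\rho_k^{\lambda c}(f)-\mu f)$. By Theorem \ref{thm:convex}, for all $\lambda>0$,
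\[
\Pi(s)\le J_k^p\lambda s+\rho^{J_k^p\lambda c}(f)-\mu f\le J_k^p\big(\lambda s+\rho_k^{\lambda c}(f)-\mu f\big).\qedhere
\]
\end{proof}

\section{An averaged Carath\'eodory inequality}\label{sec:simplex}

Let $S$ be a $d$-dimensional simplex and $h\colon S\to[0,\infty)$ be a bounded Borel function that vanishes at the vertices. Its convex envelope is zero. We define
\[
h_k(x):=\inf\bigg\{\sum_{j=1}^kp_jh(y_j)\colon y_j\in S,\ \sum_{j=1}^kp_jy_j=x\bigg\},
\]
which is universally measurable by \cite[Proposition 7.47]{BS}. Let $\Gamma_{d,k}$ be the largest constant such that
\begin{equation}\label{eq:Gamma}
\int_S(h-h_k)\,\d x\ge\Gamma_{d,k}\int_Sh\,\d x
\end{equation}
for all such $h$. By affine invariance, it does not depend on $S$. Moreover, let
\[
\overline\Gamma_{d,k}:=\frac{k-1}{d+1}\bigg(1+\sum_{j=k}^{d+1}\frac1j\bigg)\asymp\frac kd\log\frac{ed}k.
\]

\begin{theorem}\label{thm:simplex}\
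\begin{enumerate}
\item[a)] For all $2\le k\le d$, we have $\frac{k-1}{d+k}\le\Gamma_{d,k}\le\overline\Gamma_{d,k}$.
\item[b)] There is a universal constant $c_0>0$ with $\Gamma_{d,k}\ge c_0\overline\Gamma_{d,k}$ for all $2\le k\le d$.
\item[c)] For fixed $k$, we have $\Gamma_{d,k}\sim\overline\Gamma_{d,k}\sim(k-1)\frac{\log d}d$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

The proof occupies the remainder of this section. Put $n:=d+1$ and $q:=k-1$. We take $S$ to be the standard simplex in $\R^n$, and extend $h$, $h_k$, and $\Delta:=h-h_k\ge0$ to positively homogeneous functions on $\R_+^n$. Then, $h$ vanishes on the coordinate axes, and
\begin{equation}\label{eq:split}
h(x)\le\Delta(x)+\sum_{j=1}^kh(y_j)\quad\text{whenever }x=\sum_{j=1}^ky_j\text{ with }y_j\in\R_+^n.
\end{equation}
If the density of a random vector in $\R_+^n$ depends only on the sum of the coordinates, then the expectation of a homogeneous function is its average over $S$ times the expected sum. In particular, if $X$ has independent standard exponential coordinates, then \eqref{eq:Gamma} reads $\E\Delta(X)\ge\Gamma_{d,k}\E h(X)$.

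\begin{proof}[Proof of Theorem \ref{thm:simplex} a)]
Choose $m\in\mathbb N_0^n$ uniformly among the vectors with sum $q$. Given $m$, let $Y_i$ be a sum of $m_i$ standard exponentials, all independent of each other and of $X$. The conditional density of $X+Y$ is $\prod_ix_i^{m_i}e^{-x_i}/m_i!$. By the multinomial theorem, its unconditional density depends only on $\sum_ix_i$. Since $Y$ has at most $q$ nonzero coordinates, $h_k(X+Y)\le h(X)$. Taking expectations gives $(n+q)\int_Sh_k\le n\int_Sh$, which is the lower bound.

For the upper bound, let $h=1$ off the vertices. A representation of an interior point $x$ by $k\le d$ points involves at most $q$ different vertices, and the weight of each is at most the corresponding coordinate of $x$. Hence, $\Delta(x)\le\sigma_q(x)$, where $\sigma_q$ is the sum of the $q$ largest barycentric coordinates. The $i$-th largest coordinate of $X$ has mean $\sum_{j=i}^n1/j$, so that the average of $\sigma_q$ over $S$ is $\overline\Gamma_{d,k}$.
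\end{proof}

\subsection{Two coupling lemmas}
The logarithm arises as follows. Lowering one large coordinate of $X$ takes one scenario and removes a fraction $\frac{\log n}n$ of the mass, but it distorts the distribution. A symmetric perturbation of \emph{all} coordinates also takes only one scenario, and we use it to restore the exponential distribution exactly, up to a dilation. The first lemma counts the cost of these operations. The labels $\xi_i$ are needed only for part c).

\begin{lemma}\label{lem:count}
Let $(\xi_i,X_i,Z_i,V_i)$, $1\le i\le n$, be independent and identically distributed, with $\xi_i\in\{0,1\}$, $X_i$ standard exponential, and $|V_i|\le Z_i\le X_i$. Assume that $(\xi_i,Z_i,V_i)$ and $(\xi_i,Z_i,-V_i)$ have the same law, and that $\P(Z_i\in\d t,\,Z_i<X_i)\le\alpha e^{-t}\,\d t$. Then, for every event $A\in\sigma(\xi)$,
\[
\E\big[h(X)\one_A\big]\le\E\big[h(Z+V)\one_A\big]+\sum_{j\ge0}\binom n{jq}\alpha^{jq}\;\E\Delta(X).
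\]
\end{lemma}

\begin{proof}
Let $I:=\{i\colon Z_i<X_i\}$. For $m\le|I|$, let $X^{(m)}$ arise from $X$ by replacing $X_i$ with $Z_i$ for the first $m$ indices in $I$. If $(j+1)q\le|I|$, then $X^{(jq)}$ is the sum of $X^{((j+1)q)}$ and $q$ points on the axes. For the largest $j$ with $jq\le|I|$, it is the sum of $\frac12(Z+V)$, $\frac12(Z-V)$, and at most $q-1$ points on the axes. By \eqref{eq:split},
\[
h(X)\le\tfrac12h(Z+V)+\tfrac12h(Z-V)+\sum_{j\ge0}\Delta\big(X^{(jq)}\big)\one_{\{|I|\ge jq\}}.
\]
Summing over the possible sets of the first $m$ indices and using independence, we find that $\E[\Delta(X^{(m)})\one_{\{|I|\ge m\}}]\le\binom nm\alpha^m\E\Delta(X)$. The claim follows from the symmetry of $V$.
\end{proof}

We use the following standard coupling. If a density $z$ is stochastically dominated by a density $p$, then there are random variables $Z\le X$ with densities $z$ and $p$ such that
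\begin{equation}\label{eq:coupling}
\P(Z\in\d t,\,Z<X)\le\big(z(t)-p(t)\big)^+\,\d t.
\end{equation}
Indeed, one keeps $\min(z,p)$ in place and couples the remainders monotonically.

For small $\alpha>0$, define $L\sim\log(1/\alpha)$ by
\[
\alpha=L^{-20}e^{-L}.
\]
All $O$-terms below refer to $\alpha\downarrow0$ and have universal constants. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. For $t\ge0$, let
\[
\Psi(t):=(1-e^{-t})\chi(t-L),\qquad\psi:=-\Psi',\qquad p_s(t):=e^{-t}+s\psi(t).
\]
The functions $\psi$ and $\psi'$ are $O(1)$ and vanish on $[L,\infty)$, and $p_1\ge0$. Hence, $p_s$ is a probability density for $-2\alpha L^4\le s\le1$. Its tail function is $e^{-t}+s\Psi(t)$, so that $p_s$ increases stochastically with $s$.

\begin{lemma}\label{lem:oned}
Let $\alpha$ be sufficiently small, $-2\alpha L^4\le s\le0$, and $0\le\beta\le2\alpha L$. Then, there are a number $b=1+(\alpha+\beta)(L+O(1))$ and real random variables $X,Z,V$ with $|V|\le Z\le X$ such that
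\begin{enumerate}
\item[(i)] $X$ has density $p_s$ and $b(Z+V)$ has density $p_{s+\beta}$,
\item[(ii)] $(Z,V)$ and $(Z,-V)$ have the same law,
\item[(iii)] $\P(Z\in\d t,\,Z<X)\le\alpha e^{-t}\,\d t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct the potential of the symmetric step. With $a(t):=1-(1+t)e^{-t}$, let
\[
u(t):=\delta a(t)-\beta\int_0^t\Psi(r)\,\d r-\alpha(t-1+e^{-t})+\frac{\alpha t^2}{2L^2}\quad\text{for }0\le t\le L+1,
\]
where $\delta$ is determined by $u(L+1)=0$, and let $u:=0$ on $(L+1,\infty)$. Then, $\delta=(\alpha+\beta)(L+O(1))=O(\alpha L^2)$, and we put $b:=1+\delta$. We have $u(0)=u'(0)=0$ and, on $[0,L+1]$,
\begin{equation}\label{eq:u2}
u''(t)=\delta(1-t)e^{-t}+\beta\psi(t)-\alpha e^{-t}+\alpha L^{-2},
\end{equation}
so that $u''$ and $u'''$ are $O(\alpha L^2)$ there. Since $\int_0^t\Psi\le t-1+e^{-t}\le(1+t)a(t)$, it follows that $u\ge0$ on $[0,L/2]$. On $[L/2,L+1]$,
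\[
u'(t)\le\delta te^{-t}-\alpha(1-e^{-t})+\alpha tL^{-2}<0.
\]
Hence, $u\ge0$ everywhere. Moreover, $u''>0$ on $[L,L+1]$ and $u'(L+1-)<0$, so that $u$ is convex on $[L,\infty)$.

Let $\eta:=L^{-6}$ and $w(t):=2u(t)/(\eta t)^2=O(\alpha L^{14})$. Moving the mass $w(t)\,\d t$ in equal parts from $t$ to $(1\pm\eta)t$ changes a density by
\[
W(t):=\frac12\sum_\pm\frac{w(t/(1\pm\eta))}{1\pm\eta}-w(t)=\frac{F_t(1+\eta)+F_t(1-\eta)-2F_t(1)}{\eta^2t^2},
\]
where $F_t(\sigma):=\sigma u(t/\sigma)$. For $t\le L+\frac12$, Taylor's theorem gives $W(t)=\sigma^{-3}u''(t/\sigma)$ for some $\sigma\in[1-\eta,1+\eta]$. For $t\ge L+\frac12$, the function $F_t$ is convex on this interval. Therefore,
\begin{equation}\label{eq:W}
W=u''+O(\alpha L^{-3})\quad\text{on }[0,L+\tfrac12],\qquad W\ge0\quad\text{on }[L+\tfrac12,\infty).
\end{equation}

Now, let $\tilde p(t):=b\,p_{s+\beta}(bt)$ and $z:=\tilde p-W$. The functions $w$ and $W$ are $O(L^{-6}e^{-L})$ and vanish outside $[0,L+2]$, whereas $\tilde p\ge e^{-L-3}$ on $[0,L+2]$. Since $\int W=0$, it follows that $z$ is a probability density with $z\ge w$. Let $Z$ have density $z$. Given $Z=t$, let $V=\pm\eta t$ with probability $w(t)/(2z(t))$ each, and $V=0$ otherwise. Then, (ii) holds, and $Z+V$ has density $z+W=\tilde p$.

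It remains to compare $z$ with $p_s$. On $[0,L+\frac12]$, we have
\[
\tilde p(t)-p_s(t)=\delta(1-t)e^{-t}+\beta\psi(t)+O(\alpha^2L^7),
\]
so that, by \eqref{eq:u2} and \eqref{eq:W},
\[
z(t)-p_s(t)=\alpha e^{-t}-\alpha L^{-2}+O(\alpha L^{-3}).
\]
On $[L+\frac12,\infty)$, we have $z(t)\le be^{-bt}\le e^{-t}=p_s(t)$. In particular, $z(t)-p_s(t)\le\alpha e^{-t}$ for all $t$. Moreover,
\[
\int_0^t(z-p_s)\ge\frac{\alpha t}{1+t}-\frac{2\alpha t}{L^2}\ge0\quad\text{for }t\le L+\tfrac12,
\]
and $\int_t^\infty(z-p_s)\le0$ for $t\ge L+\frac12$. Thus, $z$ is stochastically dominated by $p_s$, and \eqref{eq:coupling} provides $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simplex} b)]
Let $\alpha:=q/(2en)$. If $\alpha$ is bounded away from zero, the claim follows from part a). Otherwise, we apply Lemma \ref{lem:oned} with $s=\beta=0$ independently in each coordinate. Since $\binom nm\alpha^m\le(en\alpha/m)^m\le2^{-m}$ for $m\ge q$, Lemma \ref{lem:count} and homogeneity give
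\[
\E h(X)\le b^{-1}\E h(X)+2\,\E\Delta(X).
\]
Hence, for $\alpha$ below a universal threshold,
\[
\Gamma_{d,k}\ge\frac{1-b^{-1}}2\ge\frac\alpha4\log\frac1\alpha\ge\frac q{8en}\Big(1+\log\frac nq\Big)\ge\frac{\overline\Gamma_{d,k}}{8e}.\qedhere
\]
\end{proof}

\subsection{The asymptotic constant}
To avoid the loss of a constant factor, the symmetric step has to be used rarely. We let it create about $L$ large coordinates, which are then lowered $q$ at a time. In order to dominate the intermediate distributions pointwise, we start only from configurations in which the number of large coordinates is not unusually high.

\begin{proof}[Proof of Theorem \ref{thm:simplex} c)]
We fix $q$ and let $n\to\infty$. Choose $\alpha:=1/n$, so that $L\sim\log n$, and put
\[
\eps:=\frac{L^4}n,\qquad\gamma:=\frac Ln,\qquad s:=-\frac\eps{1-\eps},\qquad\beta:=\frac\gamma{1-\eps},\qquad N_0:=\lfloor L^4+L^{5/2}\rfloor.
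\]
Then,
\begin{equation}\label{eq:mix}
(1-\eps)p_s+\eps p_1=p_0\qquad\text{and}\qquad(1-\gamma)p_s+\gamma p_1=p_{s+\beta},
\end{equation}
and the number $b$ from Lemma \ref{lem:oned} satisfies $1-b^{-1}\sim L^2/n$.

Let $\nu_N$ be the law of a vector whose coordinates are independent given a uniformly chosen set of $N$ indices, with density $p_1$ on this set and $p_s$ outside. Put $H(N):=\nu_Nh$ and $D(N):=\nu_N\Delta$, and let $\pi$ be the binomial distribution with parameters $n$ and $\eps$. By \eqref{eq:mix},
\[
\E h(X)=\sum_N\pi(N)H(N),\qquad\bar D:=\E\Delta(X)=\sum_N\pi(N)D(N).
\]
Since $p_s$ is stochastically dominated by $p_1$, we can pass from $\nu_N$ to $\nu_{N-j}$ by lowering $j$ coordinates. Hence, by \eqref{eq:split},
\begin{equation}\label{eq:down}
H(N)\le D(N)+H(N-j)\quad\text{for }1\le j\le\min(q,N).
\end{equation}
We abbreviate $\bar H:=\sum_{N\le N_0}\pi(N)H(N)$.

\emph{Step 1: the symmetric step.} Let $\P(\xi_i=1)=\eps$. Given $\xi_i=0$, take $(X_i,Z_i,V_i)$ from Lemma \ref{lem:oned}. Given $\xi_i=1$, let $V_i=0$, and couple $X_i$ with density $p_1$ and $Z_i$ with density $bp_1(b\,\cdot)$ as in \eqref{eq:coupling}. Since
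\[
\eps\big(bp_1(bt)-p_1(t)\big)^+=O(\alpha^2L^7)\one_{[0,L]}(t)\le\alpha e^{-t},
\]
Lemma \ref{lem:count} applies with $2\alpha$ in place of $\alpha$, and the sum appearing there is at most $(1+2/n)^n\le e^2$. By \eqref{eq:mix}, conditionally on $\sum_i\xi_i=N$, the vector $b(Z+V)$ has law $\E\,\nu_{N+M_N}$, where $M_N$ is binomial with parameters $n-N$ and $\gamma$. Choosing $A=\{\sum_i\xi_i\le N_0\}$, we obtain
\begin{equation}\label{eq:up}
\bar H\le e^2\bar D+b^{-1}\sum_{N\le N_0}\pi(N)\,\E H(N+M_N).
\end{equation}

\emph{Step 2: the way back.} By \eqref{eq:down},
\begin{equation}\label{eq:back}
H(N+m)\le H(N)+\sum_{\substack{1\le j\le m\\ j\equiv m\ (\mathrm{mod}\ q)}}D(N+j).
\end{equation}
For $N\le N_0$ and $1\le j\le m\le n-N$, the formula for the binomial weights and $N_0+1\ge L^4$ give
\begin{align*}
\frac{\pi(N)\,\P(M_N=m)}{\pi(N+j)}&\le\frac{(N+1)\cdots(N+j)}{L^{4j}}\,\frac{L^m}{m!}\,(1-\gamma)^{n-N-m}\\
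&\le(1-\gamma)^{n-N_0}\binom{N_0+m}my^m,\qquad\text{where }y:=\frac{L^{-3}}{1-\gamma}.
\end{align*}
We insert \eqref{eq:back} into the sum in \eqref{eq:up}. For given $l=N+j$ and $m$, there are at most $1+m/q$ admissible values of $j$. Hence, for every $l$, the coefficient of $\pi(l)D(l)$ is at most
\[
(1-\gamma)^{n-N_0}\sum_{m\ge0}\Big(1+\frac mq\Big)\binom{N_0+m}my^m=\frac{(1-\gamma)^{n-N_0}}{(1-y)^{N_0+1}}\bigg(1+\frac{(N_0+1)y}{q(1-y)}\bigg)\sim\frac Lq,
\]
because $(N_0+1)y=L+o(1)$, $N_0y^2=o(1)$, and $(1-\gamma)^{n-N_0}=e^{-L+o(1)}$. Thus,
\begin{equation}\label{eq:cycle}
(1-b^{-1})\bar H\le\big(1+o(1)\big)\frac Lq\,\bar D.
\end{equation}

\emph{Step 3: removing the cutoff.} Let $N,N'$ be independent with law $\pi$. On the event $\{N'\le N_0<N\}$, we have $H(N)\le H(N')+\sum_{N'<l\le N}D(l)$ by \eqref{eq:down}. It follows that
\[
\P(N\le N_0)\,\E h(X)\le\bar H+\sum_l\P(N<l)\,\P(N\ge l)\,D(l).
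\]
The distribution $\pi$ is unimodal with mode at most $L^4+1$, and $\pi(i+1)\le\pi(i)/2$ for $i\ge2L^4$. Hence, $\P(N<l)\le3L^4\pi(l)$ to the left of the mode, and $\P(N\ge l)\le3L^4\pi(l)$ from the mode on. The last sum is therefore at most $3L^4\bar D$. By Chebyshev's inequality, $\P(N\le N_0)\to1$. Together with \eqref{eq:cycle}, this yields
\[
\big(1-o(1)\big)\frac{L^2}n\,\E h(X)\le\bigg(\big(1+o(1)\big)\frac Lq+O\Big(\frac{L^6}n\Big)\bigg)\E\Delta(X).
\]
None of the error terms depends on $h$. Hence, $\Gamma_{d,k}\ge(1-o(1))qL/n$, and the claim follows from part a).
\end{proof}

\section{General payoffs}\label{sec:general}

In this section, the norm is Euclidean, $c(r)=r^2/\tau$ with $\tau>0$, and $\mu$ has a continuous density $\varphi$. For $r>0$, let $\varphi_r(x):=\min_{|y-x|\le r}\varphi(y)$.

\begin{theorem}\label{thm:general}\
\begin{enumerate}
\item[a)] Let $f$ be a Borel function with $\sup f-\inf f\le\omega<\infty$. Then, for all $r>2\sqrt{\tau\omega}$,
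\[
\rho_k(f)-\mu f\ge\Gamma_{d,k}\int(T_{d+1}f-f)\,\varphi_r\,\d x.
\]
In particular, if $\log\varphi$ is Lipschitz with constant $\Lambda$, then
\[
\rho_k(f)-\mu f\ge e^{-2\Lambda\sqrt{\tau\omega}}\,\Gamma_{d,k}\,\big(\rho(f)-\mu f\big).
\]
\item[b)] There is a bounded upper semicontinuous function $f$ such that $f_\tau:=f(\cdot/\sqrt\tau)$ satisfies $\rho(f_\tau)-\mu f_\tau=1$ for all $\tau>0$ and
\[
\limsup_{\tau\downarrow0}\big(\rho_k(f_\tau)-\mu f_\tau\big)\le\overline\Gamma_{d,k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $g:=f-|\cdot|^2/\tau$, and let $g^m(x)$ be the supremum of $\sum_{j\le m}p_jg(y_j)$ over all representations $x=\sum_{j\le m}p_jy_j$. Expanding the square shows that $T_mf-f=g^m-g$. Moreover, $g^{d+1}$ is the concave envelope $\hat g$ of $g$.

a) Let $S$ be a simplex, and let $\ell$ be the affine function that agrees with $g$ at its vertices. Put $h:=(\ell-g)^+$ on $S$. If $h(x)>0$ and $x=\sum_{j\le k}p_jy_j$ with $y_j\in S$, then
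\[
h(x)-\sum_jp_jh(y_j)\le\sum_jp_jg(y_j)-g(x)\le g^k(x)-g(x).
\]
Hence, $h-h_k\le g^k-g$ on $S$, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:cell}
\int_S(g^k-g)\,\d x\ge\Gamma_{d,k}\int_S(\ell-g)^+\,\d x.
\end{equation}

Choose an increasing sequence of finite sets $P_j\subset Q_j:=[-j,j]^d$ such that $P_j$ contains $Q_j\cap2^{-j}\Z^d$ and the graph of $g$ over $\bigcup_jP_j$ is dense in the graph of $g$. Let $G_j$ be the least concave function on $Q_j$ that dominates $g$ on $P_j$. The functions $G_j\le\hat g$ increase to a finite concave, hence continuous, function on $\R^d$. By density, this limit dominates $g$, so that it equals $\hat g$.

Triangulating the upper faces of the convex hull of the graph of $g|_{P_j}$, we decompose $Q_j$ into simplices on which $G_j$ is affine and at whose vertices $G_j=g$. If $x$ is the midpoint of an edge $[v,v']$ of such a simplex, then
\[
\inf f-\frac{|x|^2+d\,4^{-j}}\tau\le G_j(x)\le\sup f-\frac{|x|^2+|v-v'|^2/4}\tau,
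\]
where the first inequality follows by writing $x$ as a convex combination of the corners of a grid cube. For large $j$, all simplices therefore have diameter at most $r$, so that $\varphi_r\le\min_S\varphi$ on each simplex $S$. Summing \eqref{eq:cell}, we find that
\[
\int(g^k-g)\,\varphi\,\d x\ge\Gamma_{d,k}\int_{Q_j}(G_j-g)^+\varphi_r\,\d x.
\]
The first claim follows from monotone convergence and \eqref{eq:rep}. For the second one, use $\varphi_r\ge e^{-\Lambda r}\varphi$, and let $r\downarrow2\sqrt{\tau\omega}$.

b) Choose linear coordinates $x_1,\dots,x_d$ on $\R^d$ such that, with $x_0:=0$,
\[
|x|^2=\sum_{0\le i<j\le d}(x_i-x_j)^2.
\]
This is possible because the right-hand side is a positive definite form. The hyperplanes $x_i-x_j\in\Z$ cut $\R^d$ into the simplices of the Freudenthal triangulation. These are the integer translates of $\{1\ge x_1\ge\dots\ge x_d\ge0\}$ and its images under permutations of the coordinates. Their vertices form the lattice $\mathcal V$ of points with integer coordinates. Let $\Phi$ be the piecewise affine interpolation of $t\mapsto t^2$ at the integers, and define
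\[
G(x):=-\sum_{i<j}\Phi(x_i-x_j),\qquad f(x):=G(x)+|x|^2+\one_{\mathcal V}(x).
\]
The function $f$ is periodic, bounded, and upper semicontinuous. Let $\tau=1$, so that $g=G+\one_{\mathcal V}$. Since $G$ is concave and affine on each simplex, $\hat g=G+1$. Hence, $T_{d+1}f-f=1$ off $\mathcal V$.

Fix a simplex $S$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, and let $\ell$ be the affine function that agrees with $G$ on $S$. Put $e:=\sum_i\lambda_i^-$. Each $\lambda_i$ is of the form $\pm(x_a-x_b)$ plus an integer, and the slope of $\Phi$ jumps by $2$ at every integer. Therefore,
\[
G\le\ell-2e\qquad\text{and}\qquad\one_{\mathcal V\setminus S}\le e.
\]
Let $x=\sum_{j\le k}p_jy_j$ lie in the interior of $S$. At most $q=k-1$ vertices of $S$ carry positive weight, and the weight of the $i$-th vertex is at most $\lambda_i(x)+\sum_jp_j\lambda_i^-(y_j)$. It follows that $\sum_jp_j\one_{\mathcal V}(y_j)\le\sigma_q(x)+2\sum_jp_je(y_j)$, and thus
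\[
\sum_jp_jg(y_j)\le\ell(x)+\sigma_q(x)=g(x)+\sigma_q(x).
\]
Hence, $T_kf-f\le\sigma_q$ almost everywhere, where $\sigma_q$, defined simplex by simplex, is a bounded periodic function with mean $\overline\Gamma_{d,k}$. By scaling, $\rho(f_\tau)-\mu f_\tau=1$ and
\[
\rho_k(f_\tau)-\mu f_\tau\le\int\sigma_q(x/\sqrt\tau)\,\varphi(x)\,\d x\to\overline\Gamma_{d,k}\quad\text{as }\tau\downarrow0.\qedhere
\]
\end{proof}

\begin{remark}
For an arbitrary continuous density, for instance a Gaussian one, we have $\int(\varphi-\varphi_r)\,\d x\to0$ as $r\downarrow0$ and $0\le T_{d+1}f-f\le\omega$. Hence, part a) gives
\[
\rho_k(f)-\mu f\ge\Gamma_{d,k}\big(\rho(f)-\mu f\big)-o(1)\quad\text{as }\tau\downarrow0,
\]
uniformly over all $f$ with oscillation at most $\omega$.
\end{remark}

\begin{remark}
The discontinuity of the payoff in part b) is inessential. If bounded continuous functions $f^{(j)}$ decrease to $f_\tau$, then $T_mf^{(j)}\downarrow T_mf_\tau$ for every $m$. Indeed, nearly optimal laws have bounded second moments, and their weak limits have the same mean and at most $m$ atoms. Both premiums therefore converge as $j\to\infty$.
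\end{remark}

\section{Examples and applications}\label{sec:examples}

Both examples use the Euclidean norm.

\subsection{The max call option}\label{sec:maxcall}
As in \cite[Section 5.2]{KNS}, let $f(x)=(\max_ix_i-K)^+$, and consider the cost $c_t(r)=t^{-1/2}r^3$, where $t$ is the time after the last quoted maturity. At $\bar x:=(K,\dots,K)$, Lemma \ref{lem:poly} gives $T_mf(\bar x)=c_t^*(R_m)$, where $R_m$ is the largest circumradius of at most $m$ points among $0$ and the standard unit vectors. Since $R_2^2=1/2$, $R_{d+1}^2=(d-1)/d$, and $c_t^*$ is homogeneous of degree $3/2$,
\[
\frac{T_{d+1}f(\bar x)}{T_2f(\bar x)}=\bigg(\frac{2(d-1)}d\bigg)^{3/4}.
\]
Both transforms are Lipschitz. For $d\ge3$, it follows that $\rho_2(f)<\rho(f)$ whenever $\bar x$ belongs to the support of $\mu$. Moreover, $R_{d+1}/R_2\to\sqrt2$, so that, for $\mu=\delta_{\bar x}$, the max call is asymptotically extremal in Theorem \ref{thm:convex}.

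On the other hand, $c_t(\cdot/J_2)=c_{J_2^6t}$ and $J_2^6<8$. For every convex Lipschitz payoff, every $\mu$, and any number of assets, we thus obtain
\[
\rho_2^{c_t}(f)\le\rho^{c_t}(f)\le\rho_2^{c_{8t}}(f).
\]
The true upper price bound at horizon $t$ is enclosed by the two-point values at the horizons $t$ and $8t$.

\subsection{A risk that is invisible to $d$ scenarios}
Convexity in Theorem \ref{thm:convex} and the density in Theorem \ref{thm:general} cannot simply be dropped. Let $\mu=\delta_0$, $c(r)=r^2$, and $J\ge1$. Let $v_0,\dots,v_d$ be unit vectors that form a regular simplex, and put $f(0):=0$, $f(v_i):=2$, and $f:=-J^2d^2$ elsewhere. The uniform distribution on the vertices shows that $\rho^c(f)\ge1$.

Consider a centered law with at most $d$ atoms, total weight $w>0$ on the vertices, and total weight $p$ on the remaining nonzero points. Every facet has distance $1/d$ from the origin. Hence, $p>0$, and the remaining points contribute at least $w/d$ to the first absolute moment, and therefore at least $w^2/(d^2p)$ to the second moment. Under the cost $c(\cdot/J)$, the value of this law is at most
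\[
2w-J^2d^2p-\frac{w^2}{J^2d^2p}\le0.
\]
Laws with $w=0$ also have nonpositive value. Thus, $\rho_d^{c(\cdot/J)}(f)=\mu f=0$, although $\rho^c(f)\ge1$.

\end{document}
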